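# Sharp Multiplier Thresholds for Iterative Reachability Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe reinforcement learning must decide, state by state, how much reward to give up for safety. The RESPO algorithm of Ganai et al. decides this from the policy's own estimated probability of a future violation, in effect raising the Lagrange multiplier $\lambda$ wherever the policy is at risk. We determine how safe the fixed points of this feedback loop are. If returns are at most $R$, a constant multiplier keeps the discounted cost within $R/\lambda$ of its minimum for every horizon $H=1/(1-\gamma)$. The larger, reachability-dependent multiplier can be far less safe, and for fixed $R$ there are two sharp thresholds. Below $\sqrt{RH/2}$, the only fixed point can violate the constraint with probability one from a feasible state. Above it, some fixed point has cost $O(R/\lambda)$ on the whole feasible set, but all fixed points are guaranteed to do so only above $\frac12(\sqrt{1+2R}-1)H$. When a violation ends the episode, the weighting is a logarithmic barrier, and for fixed $\lambda$ an unavoidable risk $\varphi$ becomes $1-H^{-\varphi+o(1)}$ in the worst case. We also give a one-line change that restores the bound $R/\lambda$ on the feasible set.

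## 1 Introduction

A safety-constrained agent should pursue reward where violations can be avoided and limit the damage where they cannot. Reachability methods separate these regions with a learned value function [2, 6]. Reachability Estimation for Safe Policy Optimization (RESPO) [1] does so in stochastic environments. It learns a reachability estimation function (REF) $p(s)$ from the trajectories of the current policy. Its actor gives weight $1-p(s)$ to a Lagrangian objective and weight $p(s)$ to cost minimization. This amounts to using the multiplier

$$\lambda+\frac{p(s)}{1-p(s)}$$

at state $s$.

This multiplier is never below $\lambda$, so one expects a policy at least as safe as that of the ordinary Lagrangian. The convergence analysis of [1, Appendix C.4, Step 3] makes this comparison and then lets the multiplier tend to infinity. In any run, however, the multiplier is finite, and the REF describes the policy that it is steering. We therefore ask: *how large must the multiplier be before a policy that is consistent with its own REF is nearly as safe as possible?*

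Our contributions are the following.

- The comparison with a constant multiplier fails for the RESPO actor. On the feasible set we find the threshold for a nearly safe fixed point to exist and the threshold for all fixed points to be nearly safe, both with their leading constants.
- Over all states, the worst excess cost is exactly $R/((1-\gamma^2)\lambda)$. For terminal violations, the horizon enters only through $\log H$, and we prove asymptotically matching bounds.
- A sampled tabular instance of the algorithm converges almost surely to the unsafe behavior in our acyclic examples. Replacing the REF in the actor by the clipped cost value removes the problem on the feasible set.

## 2 Related Work

### 2.1 Multipliers and Reachability in Safe Reinforcement Learning

Massiani et al. [5] give a finite constant penalty that makes optimal policies safe when the time to failure is bounded. Feasible Actor-Critic [3] and Reachability Constrained Reinforcement Learning [2] learn a multiplier for each state by dual ascent, and recent work addresses the oscillations of such multiplier networks [4]. RESPO instead ties the state dependence to the REF. Simsir et al. [7] subtract the discounted REF from the reward and bound the cumulative cost by the accumulated penalty.

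The closest quantitative result is the condition on the multiplier cap in [1, Appendix C.4.4]. It aims to give cost exact priority over reward, and it depends on the smallest cost gap and visitation probability of the MDP. Our bounds depend only on $R$, $\gamma$ and $\lambda$, and come with matching examples.

### 2.2 Time Inconsistency

Constrained MDPs can violate Bellman's principle [8, 9]. Lee et al. [10] show that policy iteration can oscillate when a hard threshold is placed on the policy's own failure probability. In our setting fixed points always exist, and the question is their quality.

These fixed points are consistent plans in the sense of Strotz and Pollak [11, 12]. Kleinberg et al. [13] study the worst-case loss of such plans under present bias. Our lower bounds use the classical idea of a money pump [14], arranged as in Rosenthal's centipede game [15]. Green [16] studied the use of lotteries against nonlinear preferences. To our knowledge, the thresholds and rates below are new.

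## 3 Preliminaries

### 3.1 Markov Decision Processes

We consider finite MDPs with reward $r\ge0$, state cost $h\ge0$ and discount $\gamma\in(0,1)$. Action sets may depend on the state. Policies are stationary and may randomize. We write $V^\pi,Q^\pi$ for discounted reward values and $V_c^\pi,Q_c^\pi$ for discounted cost values, and set $V_c^*=\min_\pi V_c^\pi$.

A state is *safe* if $h(s)=0$, *violating* if $h(s)>0$, and *feasible* if $V_c^*(s)=0$. The feasible set is $\mathcal S_f$. We rescale $r$ and $h$ by a common factor so that every nonzero cost is at least $1$, and we assume that

$$V^\pi(s)\le R\quad\text{for all }\pi\text{ and }s .$$

A task with a single unit goal reward has $R=1$, and a task with per-step rewards in $[0,1]$ has $R=1/(1-\gamma)$. Throughout, $\lambda\ge1$ and

$$H=\frac1{1-\gamma},\qquad K=\frac{\gamma^2R}{1-\gamma^2}.$$

Thus $K\sim RH/2$ as $H\to\infty$. An MDP is *acyclic* if the only cycles of its transition graph are loops at absorbing states.

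### 3.2 Reachability Estimation

RESPO trains the REF toward the solution of

$$p^\pi(s)=\max\{\mathbf 1_{h(s)>0},\ \gamma\,\mathbb E\,p^\pi(s')\}.$$

This solution is $\mathbb E[\gamma^\tau]$, where $\tau$ is the time of the first violation. It is therefore at most the probability of a violation, and

$$p^\pi(s)\le\min\{V_c^\pi(s),\gamma\}\quad\text{at safe states.}\tag{1}$$

Our upper bounds concern these discounted quantities. A lower bound on $p^\pi$ also bounds the undiscounted violation probability from below.

## 4 Fixed Points of Iterative Reachability Estimation

### 4.1 Self-Consistent Policies

The actor of [1, Algorithm 1] takes policy gradient steps with the score

$$g^\pi(s,a)=(1-p^\pi(s))\,Q^\pi(s,a)-\big[\lambda(1-p^\pi(s))+p^\pi(s)\big]\,Q_c^\pi(s,a).\tag{2}$$

**Definition 1.** A policy $\pi$ is a *fixed point* if at every state it uses only maximizers of $g^\pi(s,\cdot)$. It is *strict* if each maximizer is unique.

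These are the rest points of the mean update for a tabular policy when all states are visited and the critics and REF are exact. They exist by Brouwer's theorem (Appendix B.2). The multiplier ascends along $Q_c(1-p)\ge0$, so it rises to its cap unless no visited safe state carries any risk. One should therefore read $\lambda$ as that cap.

At a safe state, maximizing (2) means maximizing $Q^\pi-\mu(p^\pi(s))Q_c^\pi$, where

$$\mu(p)=\lambda+\frac p{1-p}.$$

At a violating state it means minimizing $Q^\pi_c$.

### 4.2 Comparison with a Constant Multiplier

The following elementary bound is our benchmark. All proofs are in Appendix B.

**Proposition 1.** *An optimal policy for the reward $r-\lambda h$ satisfies $V_c^\pi-V_c^*\le R/\lambda$ at every state. If $p^\pi$ in (2) is replaced by the REF of a cost-minimizing policy, then every fixed point satisfies $V_c^\pi\le R/\lambda$ on $\mathcal S_f$.*

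Any larger cost on the feasible set is thus caused by estimating reachability from the policy being trained.

## 5 Safety of the Fixed Points

The table shows how large $\lambda$ must be for the worst-case excess cost $V_c^\pi-V_c^*$ to vanish, with $R$ fixed and $H\to\infty$. A constant multiplier needs only $\lambda\gg1$ in every row.

| Violations | States | Fixed points | Multiplier needed |
|---|---|---|---|
| terminal | feasible | all | $\lambda\gg1$ |
| terminal | all | all | $\lambda\gg\log H$ |
| general | feasible | at least one | threshold $\sqrt{RH/2}$ |
| general | feasible | all | threshold $\frac12(\sqrt{1+2R}-1)H$ |
| general | all | all | $\lambda\gg H$ |

### 5.1 Two Thresholds in the Feasible Set

**Theorem 1.** *Let $0<\kappa<1$.*

*(a) If $K\le\kappa\,\lambda(\gamma+\lambda/H)$, then every fixed point satisfies $V_c^\pi\le\dfrac{R}{(1-\kappa)\lambda}$ on $\mathcal S_f$.*

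*(b) If $K\le\kappa\lambda^2$ and $\lambda\ge8R/(1-\kappa)^2$, then some fixed point satisfies $V_c^\pi\le\dfrac{2R}{(1-\kappa)\lambda}$ on $\mathcal S_f$. In an acyclic MDP, every fixed point does.*

**Theorem 2.** *Let $H>4$ and $R>0$. The following MDPs exist, with costs in $\{0,1\}$.*

*(a) If $R\le H$ and $\lambda(\gamma+\lambda/H)\le(1-3/H)K$, there is a five-state MDP with a strict fixed point that, from a feasible state, earns no reward and violates with probability one.*

*(b) If $R\le\lambda\le(1-2/\sqrt H)\sqrt K$, there is an acyclic MDP with at most three actions per state whose only fixed point violates with probability one from a feasible state.*

*In both cases the violation occurs at the next step.*

For fixed $R$, the two theorems meet at

$$\lambda_1\sim\sqrt{RH/2},\qquad\lambda_2\sim\tfrac12\big(\sqrt{1+2R}-1\big)H .$$

As $\lambda$ passes from $(1-\epsilon)\lambda_i$ to $(1+\epsilon)\lambda_i$, the corresponding worst-case REF on $\mathcal S_f$ drops from $\gamma$ to $O_\epsilon(R/\lambda)$. Between the thresholds a nearly safe fixed point always exists, but it can coexist with one that violates surely. For per-step rewards ($R=H$), the second threshold is asymptotic to $H^{3/2}/\sqrt2$.

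The mechanism is an exchange of cost for reward at two different rates. Where violations are rare and long, the REF is small, and the policy accepts about $R/\lambda$ extra cost for a reward $R$. Where they are likely and brief, the REF is large, and the policy gives up that reward to remove only $R/\mu(p)$ of cost. Alternating these trades leaves the reward unchanged and increases the cost. Only discounting limits the accumulation.

### 5.2 Infeasible States and Terminal Violations

**Proposition 2.** *Every fixed point satisfies $V_c^\pi-V_c^*\le R/((1-\gamma^2)\lambda)$ at every state. For all $R,\gamma,\lambda$, this is the supremum over MDPs, fixed points and states.*

The loss is much smaller when violations are *terminal*, meaning that $h\in\{0,1\}$ and every violating state leads directly to a safe absorbing state. Then $V_c^\pi=p^\pi$, and we write $p^*=V_c^*$. The weight $\mu$ is now the derivative of a convex function of the cost, the logarithmic barrier

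$$M(p)=(\lambda-1)p-\log(1-p).$$

Put $\Lambda=M(\gamma)/\gamma=\lambda-1+\gamma^{-1}\log H$.

**Theorem 3.** *Consider MDPs with terminal violations.*

*(a) At every safe state, every fixed point satisfies*

$$M(p^\pi)\le R+\Lambda p^* .$$

*In particular, $p^\pi-p^*\le(R+\log H)/\lambda$ and $1-p^\pi\ge e^{-R}H^{-p^*/\gamma}$.*

*(b) Fix $R>0$ and $\varphi\in(0,1)$. For all large $H$ and all $1\le\lambda\le\log^2H$, there is an acyclic MDP with a unique fixed point $\pi$ and a safe state $s$ such that some policy violates from $s$ with probability at most $\varphi$, while*

$$M(p^\pi(s))\ge\Lambda\varphi-O_{R,\varphi}(\log\log H).$$

Consider the largest possible value of $p^\pi$ at a state with $p^*\le\varphi$. For fixed $\lambda$, Theorem 3 shows that it is $1-H^{-\varphi+o(1)}$, however small $R>0$ is. A constant multiplier gives at most $\varphi+R/\lambda$. For $\lambda=\ell\log H$, the largest value tends to $\min\{1,(1+1/\ell)\varphi\}$.

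### 5.3 A Modified Actor

The examples in Theorem 2 depend on the REF and the cost varying separately. This can be prevented without adding memory or another critic.

**Proposition 3.** *Replace $p^\pi(s)$ in (2) by $\min\{V_c^\pi(s),1\}$. Then fixed points exist, and each satisfies*

$$V^\pi(s)-\lambda V_c^\pi(s)\ge V^{\pi'}(s)$$

*for every feasible $s$ and every policy $\pi'$ that never violates from $s$. In particular, $V_c^\pi\le R/\lambda$ on $\mathcal S_f$.*

The modified actor still minimizes cost alone at violating states. For terminal violations its score coincides with that of RESPO.

### 5.4 Convergence Analysis

Our unsafe policies are also what the sampled algorithm learns. In the MDPs of Theorems 2(b) and 3(b), each state with a choice has a *main* action, which the fixed point takes, and an action *go*. Some also have a *decoy* action. We consider the following instance of [1, Algorithm 1].

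- **Policy.** At each such state, $\theta$ is the probability of the main action. Where there is a decoy, $\theta'$ is its probability given that the main action is not taken. Both are projected onto $[\eta,1-\eta]$.
- **Estimates.** The tables $Q,Q_c,p$ start in $[0,R],[0,H],[0,1]$, respectively. Their entries at the three outcome states of Appendix A are held at the true values. The multiplier follows projected ascent on $[1,\lambda]$.
- **Sampling.** Each iteration draws one trajectory of fixed positive length from an initial distribution $d_0$ with full support. All increments along it are computed from the values at the start of the iteration.
- **Step sizes.** Each of the four deterministic schedules lies in $(0,1]$ and satisfies $\sum_k\zeta_k=\infty$ and $\sum_k\zeta_k^2<\infty$. The timescale ordering of [1] is allowed.

**Theorem 4.** *Take an MDP constructed for Theorem 2(b) or 3(b), and let $\eta>0$ be small enough. From every such initialization, the policy converges almost surely to one that takes each main action with probability $1-\eta$.*

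In the first MDP, the limit violates with probability at least $1-\eta$ from a feasible state. The policy class contains a policy whose violation probability from that state is $O(\eta)$.

## 6 Numerical Example

Take $\gamma=0.99$, $R=1$ and $\lambda=35$. The agent can move between two safe states $A$ and $B$ forever, at no cost and for no reward. Leaving from $A$ pays $1$ and enters a permanently violating state with probability $1.008/99$. Leaving from $B$ pays nothing and causes one certain violation. The policy that leaves from both states has the following values.

| State | $p$ | $\mu(p)$ | Action | $Q$ | $Q_c$ | $Q-\mu Q_c$ |
|---|---|---|---|---|---|---|
| $A$ | 0.01008 | 35.010 | leave | 1 | 1.008 | **−34.290** |
| | | | move | 0 | 0.9801 | −34.313 |
| $B$ | 0.99 | 134 | leave | 0 | 0.99 | **−132.660** |
| | | | move | 0.99 | 0.99792 | −132.731 |

It is a strict fixed point. With the constant multiplier $35$, the optimal policy never leaves. For the same $\gamma$ and $R$, Theorem 1(a) bounds the cost on $\mathcal S_f$, for every fixed point of every MDP, by $0.22$ at $\lambda=40$ and by $0.036$ at $\lambda=60$.

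## 7 Discussion and Conclusion

Raising the multiplier where a policy is at risk can make the policy less safe, because different states then trade reward against cost at different rates. We determined the size of this effect for RESPO and gave a modification that removes it on the feasible set. Clipping the added weight at a constant does not remove it (Appendix B.3).

These are worst-case results for tabular policies, and they do not contradict the experiments of [1]. They concern the actor update of that paper, which evaluates the REF at the current state, whereas its stated objective evaluates the REF at the initial state. Proposition 2 confirms, with a rate, that fixed points approach minimal cost as $\lambda\to\infty$. We do not claim that training converges in every MDP. It remains open whether a model-free method can reliably select a nearly safe fixed point between the two thresholds.

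## References

[1] M. Ganai, Z. Gong, C. Yu, S. Herbert, S. Gao. Iterative reachability estimation for safe reinforcement learning. NeurIPS, 2023. arXiv:2309.13528.

[2] D. Yu, H. Ma, S. E. Li, J. Chen. Reachability constrained reinforcement learning. ICML, 2022.

[3] H. Ma, Y. Guan, S. E. Li, X. Zhang, S. Zheng, J. Chen. Feasible actor-critic: Constrained reinforcement learning for ensuring statewise safety. arXiv:2105.10682.

[4] J. Zhang, Y. Yang, Y. Lyu, S. E. Li, L. Zhang. Augmented Lagrangian multiplier network for state-wise safety in reinforcement learning. arXiv:2605.00667.

[5] P.-F. Massiani, S. Heim, F. Solowjow, S. Trimpe. Safe value functions. arXiv:2105.12204.

[6] M. Ganai, S. Gao, S. Herbert. Hamilton-Jacobi reachability in reinforcement learning: A survey. arXiv:2407.09645.

[7] H. Simsir, K. Demiray, O. S. Oguz. Reachability-aware diffusion policy optimization. arXiv:2610.05969.

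[8] M. Haviv. On constrained Markov decision processes. *Operations Research Letters*, 1996.

[9] E. K. P. Chong, S. A. Miller, J. Adaska. On Bellman's principle with inequality constraints. arXiv:1111.3271.

[10] J. Lee, S. Sedwards, K. Czarnecki. Recursive constraints to prevent instability in constrained reinforcement learning. arXiv:2201.07958.

[11] R. H. Strotz. Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies*, 1955.

[12] R. A. Pollak. Consistent planning. *Review of Economic Studies*, 1968.

[13] J. Kleinberg, S. Oren, M. Raghavan. Planning problems for sophisticated agents with present bias. EC, 2016.

[14] J. E. Gustafsson. *Money-Pump Arguments*. Cambridge University Press, 2022.

[15] R. W. Rosenthal. Games of perfect information, predatory pricing and the chain-store paradox. *Journal of Economic Theory*, 1981.

[16] J. Green. "Making book against oneself," the independence axiom, and nonlinear utility theory. *Quarterly Journal of Economics*, 1987.

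## A Notation

For $0\le p<1$, define

$$\delta(p)=\frac1\lambda-\frac1{\mu(p)}=\frac{p}{\lambda(\lambda(1-p)+p)} .$$

Since $\lambda\ge1$,

$$\frac{\delta(p)}p\text{ is nondecreasing},\qquad\frac p{\lambda^2}\le\delta(p)\le\frac p{\lambda^2(1-p)},\qquad\frac{\delta(\gamma)}\gamma=\frac1{\lambda(\gamma+\lambda/H)}.\tag{3}$$

At a safe state, let $Q_p^\pi(s,a)=\gamma\,\mathbb E[p^\pi(s')\mid s,a]$. Its average under $\pi(\cdot\mid s)$ is $p^\pi(s)$.

Our examples use three *outcome states*, each with one action and no reward:

- `end` is safe and absorbing;
- `hit` has cost $1$ and leads to `end`;
- `trap` has cost $1$ and is absorbing.

An *exit* $(x,c)$, where $0\le x\le R$ and $0\le c\le\gamma H$, is an action at a safe state that pays $x$, leads to an outcome state, and has $Q_c=c$. There are two types, each with $Q_p=q(c)$ for a nondecreasing function $q$.

- A *rare* exit leads to `trap` with probability $c/(\gamma H)$ and otherwise to `end`. It has $q(c)=c/H$.
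- A *likely* exit with $c\le\gamma$ leads to `hit` with probability $c/\gamma$ and otherwise to `end`. For $c>\gamma$ it mixes `hit` and `trap` so that $Q_c=c$. It has $q(c)=\min\{c,\gamma\}$.

The action *go* always pays nothing. A trajectory takes at most one exit, so all returns are at most $R$.

## B Proofs

### B.1 Propositions 1 and 2 with Proofs

**Lemma 1.** *Let $F$ be a nonempty set of states, each having a cost-optimal action $a_s$ whose successors lie in $F$. Let $0\le\delta_0\le1/\lambda$. Suppose that at each $s\in F$ the policy $\pi$ uses only maximizers of $\nu(s)Q^\pi(s,\cdot)-Q_c^\pi(s,\cdot)$, where $1/\lambda-\delta_0\le\nu(s)\le1/\lambda$. Then*

$$V_c^\pi-V_c^*\le R/\lambda+K\delta_0\quad\text{on }F.$$

*Proof.* Write $V=V^\pi$ and $X=V_c^\pi-V_c^*$. For a function $f$ let $\bar f(s)=\mathbb E[f(s')\mid s,a_s]$, and put $D=V-\gamma\bar V$. Compare $\pi(\cdot\mid s)$ with $a_s$. Since $r\ge0$ and $V_c^*=h+\gamma\bar V_c^*$,

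$$X-\gamma\bar X\le\nu D\quad\text{on }F.\tag{4}$$

Set $Y=X-V/\lambda$ and $U=Y+\delta_0V$, so that $Y\le U\le Y+\delta_0R$. Let $u=\max\{0,\max_FU\}$. By (4),

$$Y\le\gamma\bar Y\ \text{ where }D\ge0,\qquad U\le\gamma\bar U\ \text{ where }D<0.$$

In both cases $Y\le\gamma u$. Substituting this into the first inequality gives $Y\le\gamma^2u$ where $D\ge0$. Hence $u\le\max\{\gamma^2u+\delta_0R,\ \gamma u\}$, and so $u\le\delta_0R/(1-\gamma^2)$.

If $\max_FX>0$, the left side of (4) is positive at a maximizer. There $D>0$, and

$$X=Y+V/\lambda\le\gamma^2u+R/\lambda\le K\delta_0+R/\lambda.\qquad\square$$

*Proof of Proposition 1.* Comparison with a cost-minimizing policy gives $V^\pi-\lambda V_c^\pi\ge-\lambda V_c^*$, which proves the first claim. The REF of a cost-minimizing policy vanishes on $\mathcal S_f$, and cost-optimal actions do not leave $\mathcal S_f$. The second claim is therefore Lemma 1 with $F=\mathcal S_f$ and $\delta_0=0$. $\square$

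*Proof of Proposition 2.* Apply Lemma 1 to all states with $\delta_0=1/\lambda$. This gives the bound $(R+K)/\lambda=R/((1-\gamma^2)\lambda)$.

For tightness, fix $0<y<R/((1-\gamma^2)\lambda)$, and choose $0<y'<\gamma y$ with $y-\gamma y'<R/\lambda$. Let *go* alternate between a safe state $A$ and a state $B$ of cost $1$. Always going has costs $c_B=1/(1-\gamma^2)$ and $c_A=\gamma c_B$.

For this example only, give `trap` a large cost $N$. At each of $A$ and $B$, add an action leading to a mixture of `trap` and `end`. Choose these actions so that $(Q,Q_c)$ is $(R,c_A+y)$ at $A$ and $(0,c_B+y')$ at $B$. Let $\pi$ take both.

At $B$, going has cost $c_B+\gamma y$, which is worse. At $A$, going has values $(0,c_A+\gamma y')$, which is worse if

$$R>\mu(p^\pi(A))(y-\gamma y').$$

This holds for large $N$ because $p^\pi(A)=O(1/N)$. Thus $\pi$ is a fixed point with excess cost at least $y$ at $A$. $\square$

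### B.2 Theorem 1 with Proof

Assume $\mathcal S_f\ne\emptyset$. Let $\pi$ be a fixed point, let $F\subseteq\mathcal S_f$ be as in Lemma 1, and put $c=\max_FV_c^\pi$. By (1), $p^\pi\le\min\{c,\gamma\}$ on $F$. Lemma 1 with $\nu=1/\mu(p^\pi)$ gives

$$c\le R/\lambda+K\,\delta(\min\{c,\gamma\}).\tag{5}$$

**Part (a).** Take $F=\mathcal S_f$. By (3), the last term of (5) is at most $Kc/(\lambda(\gamma+\lambda/H))\le\kappa c$. Rearranging proves the claim.

**Part (b).** Let $\beta=(1-\kappa)/2$, so that $\lambda\ge2R/\beta^2$. If $c\le\beta$, then by (3) the last term of (5) is at most $\kappa c/(1-\beta)\le(1-\beta)c$. Hence

$$c\le\beta\quad\Longrightarrow\quad c\le\frac R{\beta\lambda}\le\frac\beta2.\tag{6}$$

*Acyclic MDPs.* The height of a state is the largest number of steps it can take to reach an absorbing state. Let $c_n$ be the maximum of $V_c^\pi$ over feasible states of height at most $n$. These sets satisfy the hypothesis on $F$, and $c_0=0$. By (4),

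$$c_{n+1}\le c_n+R/\lambda\le c_n+\beta/2 .$$

Induction with (6) gives $c_n\le R/(\beta\lambda)$ for all $n$.

*General MDPs.* Consider the map that sends each $\pi(\cdot\mid s)$ to the Euclidean projection of $\pi(\cdot\mid s)+g^\pi(s,\cdot)$ onto the simplex. It is continuous, and its fixed points are exactly those of Definition 1. Brouwer's theorem shows that one exists.

To select a nearly safe one, we use a standard cutoff argument. Put $c(\pi)=\max_{\mathcal S_f}V_c^\pi$. Let $t:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\beta/2]$ and equal to $0$ on $[\beta,\infty)$. Multiply $Q^\pi$ in the map by $t(c(\pi))$. Brouwer's theorem now gives a policy $\pi$ that is a fixed point for the reward $t(c(\pi))\,r$.

If $c(\pi)\ge\beta$, that reward is zero, and (5) with $R=K=0$ gives $c(\pi)=0$, a contradiction. So (6) applies and $c(\pi)\le R/(\beta\lambda)\le\beta/2$. Then $t(c(\pi))=1$, and $\pi$ is a fixed point for $r$. $\square$

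### B.3 Theorem 2 with Proof

**Part (a).** Let *go* alternate between safe states $A$ and $B$, so that both are feasible. Give $A$ a rare exit $(R,u)$ and $B$ the likely exit $(0,\gamma)$. Under the policy that takes both exits, going has $(Q,Q_c)=(0,\gamma^2)$ at $A$ and $(\gamma R,\gamma u)$ at $B$. This policy is a strict fixed point exactly when

$$1+\frac R{\mu(\gamma)}<u<\gamma^2+\frac R{\mu(u/H)}.\tag{7}$$

Let $u_0=1+R/\mu(\gamma)$. Since $\mu(\gamma)=\lambda+H-1\ge R$, we have $u_0\le2<\gamma H$. By (3) and the hypothesis,

$$\frac R{\mu(u_0/H)}-\frac R{\mu(\gamma)}=R\big(\delta(\gamma)-\delta(u_0/H)\big)\ge\frac{R(1-3/H)}{\lambda(\gamma+\lambda/H)}\ge\frac RK>1-\gamma^2 .$$

So the right inequality of (7) holds at $u_0$, and both hold for $u$ slightly larger. From $B$ the policy earns nothing and moves to `hit` surely. $\square$

*Remark.* Replace $\mu$ by any positive nondecreasing weight $\tilde\mu$ that is independent of $H$ and satisfies $\tilde\mu(p_1)<\tilde\mu(p_2)$ for some $0<p_1<p_2<1$. Any $u$ strictly between $1+R/\tilde\mu(p_2)$ and $1+R/\tilde\mu(p_1)$ satisfies (7) for large $H$. Thus no fixed, nonconstant weighting of this kind avoids the example.

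The next lemma forces the choices in our acyclic examples.

**Lemma 2.** *Let $\pi$ be a fixed point and $s$ a safe state. Suppose that a main action and a reference action at $s$ have $(Q,Q_c,Q_p)$ equal to $(x',c',q(c'))$ and $(x,c,q(c))$, respectively, where $q$ is nondecreasing. Suppose that any other action has $Q=x$ and $Q_c>c$, and that*

$$x'-x>\mu(q(c'))(c'-c).$$

*Then the main action is the unique maximizer of $Q-\mu(p)Q_c$ for every $p$ between $q(c)$ and $q(c')$, and $\pi$ takes it surely.*

*Proof.* Monotonicity gives $\mu(p)(c'-c)\le\mu(q(c'))(c'-c)$ for all such $p$, whatever the sign of $c'-c$. So the main action beats the reference action. Any other action is worse than the reference action for every REF value, so $\pi$ does not use it. Hence $p^\pi(s)$ lies between $q(c)$ and $q(c')$. $\square$

**Part (b).** We build a chain of safe states, starting from `end`. At each new state, *go* leads to the previous one, so all of them are feasible. A state has *profile* $(x,c)$ if every fixed point has $V=x$ and $V_c=c$ there.

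**Step 1** (extending the chain). Suppose the last state has profile $(x,c)$, and an exit $(x',c')$ of type $q$ satisfies

$$x'-\gamma x>\mu(q(c'))(c'-\gamma c).\tag{8}$$

Add a state with this exit as its main action. If $c>0$, also add a decoy exit $(\gamma x,c'')$ of the same type. Take $c''<\gamma c$ so close to $\gamma c$ that (8) holds with $c''$ in place of $\gamma c$. By Lemma 2, with the decoy as reference, the new state has profile $(x',c')$. At the first state we have $(x,c)=(0,0)$, and *go* itself serves as reference.

**Step 2** (the first state). Put

$$\epsilon=2/\sqrt H<1,\qquad v=\epsilon\gamma R,\qquad b_0=v/(2\lambda).$$

Since $R\le\lambda$, we have $b_0<1/2<\gamma$ and $\mu(b_0)<2\lambda$. The likely exit $(v,b_0)$ therefore satisfies (8) from $(0,0)$.

**Step 3** (raising the cost). Suppose the last profile is $(v,b)$ with $b_0\le b<\gamma$. Let

$$u=\gamma b+\frac{R-\gamma v}{\mu(\epsilon b)}.$$

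Using $\gamma>3/4$ and $b\ge b_0$,

$$u<b+\frac R\lambda\le b\Big(1+\frac2{\epsilon\gamma}\Big)<\frac{4b}\epsilon=\epsilon Hb .$$

Thus $u<\gamma H$ and $\mu(u/H)<\mu(\epsilon b)$. The rare exit $(R,u)$ satisfies (8), and we add a state with this profile.

From $(R,u)$, a likely exit $(v,b')$ with $b\le b'\le\gamma$ satisfies (8) exactly when $b'<\gamma u-(\gamma R-v)/\mu(b')$. By (3) and $\lambda^2\le(1-\epsilon)^2K$,

$$\begin{aligned}\gamma u-\frac{\gamma R-v}{\mu(b')}&\ge\gamma^2b+(\gamma R-v)\big(\delta(b)-\delta(\epsilon b)\big)\\&\ge\gamma^2b+\frac{\gamma R(1-\epsilon)^2}{\lambda^2}\,b\ \ge\ \Big(\gamma^2+\frac{1-\gamma^2}\gamma\Big)b .\end{aligned}$$

The last factor exceeds $1$ and does not depend on $b$. Fix $\rho$ strictly between $1$ and this factor, and take $b'=\min\{\rho b,\gamma\}$.

After finitely many repetitions we add the likely exit $(v,\gamma)$, which leads to `hit` surely. A fixed point exists, and Lemma 2 determines its action at every state with a choice, so it is unique. $\square$

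### B.4 Theorem 3 with Proof

**Part (a).** Write $p=p^\pi=V_c^\pi$. Let $\Psi(s)=M(p(s))$ at safe states and $\Psi(s)=\Lambda$ at violating states. Since $M$ is convex and $M(0)=0$, every state satisfies $M(\gamma p(s))\le\gamma\Psi(s)$.

Fix a safe state $s$ and any action $a$. Then $Q_c^\pi(s,a)=\mathbb E[\gamma p(s')]$. The fixed point condition, the identity $M'=\mu$ and Jensen's inequality give, in turn,

$$\begin{aligned}V^\pi(s)-Q^\pi(s,a)&\ge\mu(p(s))\big(p(s)-Q_c^\pi(s,a)\big)\\&\ge M(p(s))-M(Q_c^\pi(s,a))\\&\ge\Psi(s)-\gamma\,\mathbb E\,\Psi(s').\end{aligned}\tag{9}$$

So $W=V^\pi-\Psi$ satisfies $W(s)\ge r(s,a)+\gamma\,\mathbb EW(s')$ at safe states, and $W\ge-\Lambda$ at violating states. Iterate this inequality along a cost-minimizing policy until the first violation. The result is $W(s)\ge-\Lambda p^*(s)$, which proves the main bound.

The first consequence follows from $M(p)\ge\lambda p$ and $p^*\le\gamma$. The second follows from $(\lambda-1)p\ge(\lambda-1)p^*$.

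**Part (b).** We construct a random walk on equally spaced levels of $M$. Each move of the walk is divided into many small trades, so that the inequalities in (9) are nearly tight. Put

$$L=\log H,\qquad\Delta=\tfrac14\min\{R,1\},\qquad m=\lceil L^4\rceil,\qquad\epsilon=\Delta/m,$$

$$\bar p=1-L^9/H,\qquad n=\lfloor M(\bar p)/\Delta\rfloor,\qquad f=M^{-1}.$$

For large $H$ we have $0<\bar p\le\gamma$ and $M(\bar p)=\Lambda-9\log L-o(1)$. Also $n\to\infty$ and $n=O(L^2)$, so $n^2\epsilon=O(1)$. These estimates are uniform for $1\le\lambda\le L^2$.

**Step 1** (one trade). We have $f'=1/(\mu\circ f)$ and

$$0<(\log\mu\circ f)'=\big(\lambda(1-f)+f\big)^{-2}\le1 .$$

For $w,w'\in[0,n\Delta]$ with $|w'-w|=\epsilon$, it follows that

$$\mu(f(w'))\big(f(w')-f(w)\big)=\int_w^{w'}\frac{\mu(f(w'))}{\mu(f(z))}\,dz\le w'-w+2\epsilon^2 .$$

Moreover, $(1-\gamma)\mu(\bar p)\le\lambda/H+L^{-9}\le\epsilon^2$ for large $H$. Therefore

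$$\mu(f(w'))\big(f(w')-\gamma f(w)\big)<w'-w+4\epsilon^2.\tag{10}$$

**Step 2** (the MDP). All exits are likely exits of cost at most $\gamma$, so `trap` is omitted and violations are terminal. For $0\le k\le n$ and $t\ge0$ we define a distribution $Z_{k,t}$ on safe states.

If $k\in\{0,n\}$ or $t=0$, then $Z_{k,t}$ is a single state whose only action is the exit $(R/2,f(k\Delta))$.

Otherwise, build a ladder of $m$ states for each sign $\sigma=\pm1$. For $0\le j\le m$ put

$$x_j=R/2-\sigma j\epsilon+4j\epsilon^2,\qquad w_j=(k+\sigma)\Delta-\sigma j\epsilon .$$

These rewards lie in $[0,R]$. Rung $j\ge1$ has the main exit $(x_j,f(w_j))$ and an action *go* leading to rung $j-1$. Here rung $0$ means a draw from $Z_{k+\sigma,t-1}$. Let $Z_{k,t}$ choose the top rung of ladder $\sigma$ with probability $\frac12+2\sigma\epsilon$. With $t$ bounded, this is a finite acyclic MDP.

**Step 3** (the fixed point). We show by induction on $t$ that every fixed point takes all main exits, and that the mean of $(V,V_c)$ under $Z_{k,t}$ is $(R/2,f(k\Delta))$. The single-state cases are immediate.

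In a ladder, proceed by induction on $j$. Going from rung $j$ has $Q=\gamma x_{j-1}$ and $Q_c=Q_p=\gamma f(w_{j-1})$. Also

$$x_j-\gamma x_{j-1}\ge x_j-x_{j-1}=w_j-w_{j-1}+4\epsilon^2 .$$

By (10) and Lemma 2, with *go* as reference, the main exit is taken. Both top rungs have cost $f(k\Delta)$. Their mean reward is $R/2-\Delta\,\mathbb E\sigma+4\Delta\epsilon=R/2$. This completes the induction and proves uniqueness.

**Step 4** (a safer policy). Consider the policy that goes whenever it can. Its level performs a random walk with upward probability $\frac12+2\epsilon$, and it does not violate if the walk reaches level $0$. Put

$$\rho=\frac{1-4\epsilon}{1+4\epsilon}\ge1-8\epsilon .$$

From level $l$, the untruncated walk reaches $n$ before $0$ with probability

$$\frac{\sum_{i=0}^{l-1}\rho^i}{\sum_{i=0}^{n-1}\rho^i}\le\frac l{n\rho^n}.$$

Take $k=\lfloor\varphi n\rho^n\rfloor$, which lies in $[1,n-1]$ for large $H$. Let $s$ be the top rung of the ladder $\sigma=-1$ of $Z_{k,t}$. From $s$ the walk starts at level $k-1$, so it reaches $n$ with probability strictly below $\varphi$. The probability that it is not absorbed within $t-1$ moves tends to zero as $t$ grows. For large $t$, the violation probability is therefore at most $\varphi$.

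The fixed point, on the other hand, has

$$M(p^\pi(s))=k\Delta\ge\varphi n\Delta(1-8n\epsilon)-\Delta=\varphi\Lambda-O(\log L).\qquad\square$$

### B.5 Proposition 3 with Proof

Existence follows from the projection map of Appendix B.2. Let $\pi$ be a fixed point and $c=\max_{\mathcal S_f}V_c^\pi$. If $c\ge1$, then at a maximizing state $\pi$ minimizes $Q_c^\pi$. An action that stays in $\mathcal S_f$ has $Q_c^\pi\le\gamma c<c$, a contradiction. So $c<1$, and the weight on $\mathcal S_f$ is $\mu(V_c^\pi)$.

Now (9) holds with $V_c^\pi$ in place of $p$ and with $\Psi=M(V_c^\pi)$, for every action that stays in $\mathcal S_f$. A policy $\pi'$ that never violates from $s$ uses only such actions along its trajectories. Iterating along $\pi'$ gives

$$V^\pi(s)-M(V_c^\pi(s))\ge V^{\pi'}(s).$$

Since $M(z)\ge\lambda z$, the claim follows. $\square$

### B.6 Theorem 4 with Proof

We use a standard consequence of martingale convergence.

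**Lemma 3.** *Let $z_{k+1}=\Gamma(z_k+\zeta_ku_k)$, where $\Gamma$ projects onto a compact interval $J$, the step sizes are as in Section 5.4, and the $u_k$ are uniformly bounded. Let $\bar u_k$ be the mean of $u_k$ given the past. Almost surely, the following holds for all $z\in J$ and $\alpha>0$. If, for all large $k$, $\bar u_k\ge\alpha$ whenever $z_k<z$, then $\liminf z_k\ge z$. The symmetric statement holds for $\limsup z_k$.*

*Proof.* The martingale $\sum\zeta_k(u_k-\bar u_k)$ is bounded in $L^2$ and converges almost surely. Fix a path on which it converges, and let $\epsilon>0$. Eventually its sums over index intervals, and all single steps, are smaller than $\epsilon$ in absolute value.

During a run of steps with $z_k<z-\epsilon$, the projection cannot lower the iterate. The iterate then gains at least $\alpha\sum\zeta_k-\epsilon$, so every such run ends. Each later run starts above $z-2\epsilon$ and stays above $z-3\epsilon$. $\square$

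Let $\pi_\eta$ be the policy with all parameters equal to $1-\eta$. Its values tend to those of the unique fixed point as $\eta\to0$.

**Step 1** (tables). A trajectory visits each non-outcome state at most once. It samples each action there with probability at least $\eta^2\min_sd_0(s)$. Table updates are convex combinations of an entry and its target, so the tables stay in their initial ranges and all increments are bounded. By Lemma 3, the limit points of an entry lie between the lower and upper limits of its conditional mean target.

**Step 2** (multiplier). By Step 1, the critics of all exits converge to their true values, and $\limsup p_k(s)\le\gamma$ at safe states. Some exit has positive cost. The multiplier's increments are nonnegative, and their conditional means are thus eventually bounded away from zero. By Lemma 3, the multiplier converges to $\lambda$.

**Step 3** (policy). We show by induction on height that the parameters and tables at a state $s$ converge to those of $\pi_\eta$. By the induction hypothesis and Step 1, the critics at $s$ converge to $Q^{\pi_\eta}$ and $Q_c^{\pi_\eta}$. If $s$ has one action, Step 1 also settles its REF.

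Otherwise, let $g_k$ be the score (2) formed from the current estimates. Let $\omega_k\ge d_0(s)$ be the expected discounted number of visits to $s$ in iteration $k$.

If $s$ has a decoy, the conditional mean increment of $\theta'$, before multiplication by the step size, is

$$\omega_k(1-\theta_k)\big(g_k(\text{decoy})-g_k(\text{go})\big).$$

Under the fixed point's critics, the decoy beats *go* by a positive margin, uniformly over REF values in $[0,1]$. For small $\eta$ the mean increment is therefore eventually bounded below by a positive constant. Lemma 3 gives $\theta_k'\to1-\eta$, so the probability of *go* has upper limit at most $\eta$.

With or without a decoy, Step 1 now places all limit points of $p_k(s)$ near the interval of Lemma 2, within a deterministic distance that tends to zero with $\eta$. On that compact interval the main action wins strictly. Hence, for small $\eta$, its score eventually exceeds every other score by a positive constant.

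The conditional mean increment of $\theta$ is $\omega_k$ times the difference between the main score and a convex combination of the other scores. Lemma 3 gives $\theta_k\to1-\eta$, and Step 1 then gives $p_k(s)\to p^{\pi_\eta}(s)$. This completes the induction. There are finitely many states, so one bound on $\eta$ serves for all of them. $\square$
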